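# A converse small-gain theorem for 2-contraction of large-scale interconnected systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modular conditions for 2-contraction replace the blocks of the second additive variational equation by their gains. This discards cancellations which, in general, no choice of the couplings can remove. We show that the loss is bounded by an absolute constant, for classes of networks described by bounds on the Euclidean matrix measures of the subsystems and on the norms of the couplings. If the matrix of channel gains has spectral radius at least one, then enlarging the coupling bounds by any factor above 400 admits a linear time-invariant network which is not 2-contracting. The constant is independent of the number, dimensions and time scales of the subsystems and of the directed interconnection graph, and one subsystem may be unstable. Up to this factor, an eigenvalue condition on the linear members of a class therefore guarantees convergence of the bounded solutions of all its autonomous nonlinear members. For symmetric coupling bounds the best factor is shown to be 2, and 3/2 if the subsystems are also scalar.

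## 1 Introduction

Convergence to equilibrium is hard to establish for systems with several equilibria. A successful approach, due to Muldowney and Li [1, 2] and now known as 2-contraction [3], asks that the flow shrink areas rather than lengths. It requires stability of an equation of dimension $\binom n2$, which makes modular conditions attractive.

Such conditions have been obtained for elementary and series interconnections [4, 5], for Lurie systems [6], and for two subsystems in feedback [7, 8]. Angeli, Martini, Innocenti and Tesi [9] treat any number $N$ of subsystems. They split the compound equation into one block for each subsystem and one for each pair, and impose a spectral radius condition on the gains between blocks. To assess conservatism they compare this condition, on an example, with a necessary eigenvalue condition at an equilibrium. This raises a general question: how far apart can the two tests be?

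For ordinary contraction and norm-bounded couplings there is no gap, because the comparison system of the small-gain theorem is itself an admissible network (see [10]). For 2-contraction this argument fails. There are of the order of $N^3$ channels but only of the order of $N^2$ couplings. Each coupling acts on many channels, with signs tied together by skew-symmetry. These signs are exploited by the combinatorial criteria of [11], and they are the source of the energy difference between fermions and hard-core bosons studied in [12]. We are not aware of an earlier dimension-free bound on the effect of neglecting them.

In this paper we prove such a bound for arbitrary directed networks described by matrix measure and norm bounds. It applies to the condition of [9] once its in-degree weights are removed; with those weights no such bound exists. The result concerns the worst network compatible with the bounds. For an individual system with known signs, a gain test may be much more conservative.

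Section 2 introduces the class of networks and the gain matrix, and Section 3 states the main result. Section 4 reduces a scalar network to a loop through two of its nodes, and Section 5 completes the proof. Section 6 finds the optimal constants for symmetric coupling bounds. Final remarks are in Section 7.

## Notation

- $A^{[2]}$: second additive compound of $A$. It represents $X\mapsto AX+XA^T$ on skew-symmetric matrices, and its eigenvalues are the sums of two eigenvalues of $A$.
- $\rho(A)$, $\alpha(A)$: spectral radius and largest real part of an eigenvalue.
- $\|A\|$, $\|A\|_F$, $\langle\cdot,\cdot\rangle$: spectral norm, Frobenius norm and Frobenius inner product.
- $\mu(A)$: largest eigenvalue of $(A+A^T)/2$. Then $\mu(A^{[2]})$ is the sum of the two largest.
- Inequalities between vectors or matrices are entrywise.

## 2 Gains of the second additive compound equation

Consider $N\ge2$ subsystems of dimensions $n_1,\dots,n_N$. We are given real rates $d_i$, second rates $d_i'\ge d_i$ for those $i$ with $n_i\ge2$, and a nonnegative matrix $G=(g_{ij})$ with zero diagonal.

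**Definition 1.** For $c\ge0$, $\Omega(c)$ is the set of real block matrices $A=(A_{ij})$ with
$$
\mu(A_{ii})\le-d_i,\qquad \mu(A_{ii}^{[2]})\le-(d_i+d_i')\ \text{ if } n_i\ge2,\qquad \|A_{ij}\|\le c\,g_{ij}\ \text{ if } i\ne j .
$$

Put $r_{ij}=d_i+d_j$ for $i\ne j$, and $r_{ii}=d_i+d_i'$ if $n_i\ge2$. **We assume throughout that all these numbers are positive.** Otherwise $\Omega(0)$ already contains a diagonal matrix whose compound is not Hurwitz. One rate $d_i$ may be negative, which allows for a multistable subsystem.

As in [9], the equation $\dot X=AX+XA^T$ splits into
$$
\dot X_{ij}=A_{ii}X_{ij}+X_{ij}A_{jj}^T+\sum_{k\ne i}A_{ik}X_{kj}+\sum_{k\ne j}X_{ik}A_{jk}^T. \tag{1}
$$

**Definition 2.** The gain matrix $T$ acts on arrays $\xi_{ij}=\xi_{ji}$ by
$$
(T\xi)_{ij}=\frac1{r_{ij}}\sum_k\big(g_{ik}\xi_{kj}+g_{jk}\xi_{ik}\big). \tag{2}
$$
When $n_i=1$, the index $ii$ is omitted and $\xi_{ii}=0$.

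The sufficient condition below follows from the standard hierarchical norm argument [13]. For $N=2$ it is the Euclidean case of [8, Corollary 19].

**Proposition 1.** *If $c\rho(T)<1$, there are a norm $V$ and $\eta>0$ such that $D^+V(X)\le-\eta V(X)$ along (1), for all $A\in\Omega(c)$.*

*Proof.* Choose $\xi>0$ and $\theta<1$ with $cT\xi\le\theta\xi$, and let $V(X)=\max_{ij}\|X_{ij}\|_F/\xi_{ij}$. At an index attaining the maximum, (1) gives
$$
D^+\|X_{ij}\|_F\le-r_{ij}\xi_{ij}V+c\,r_{ij}(T\xi)_{ij}V\le-(1-\theta)r_{ij}\xi_{ij}V .
$$
Take $\eta=(1-\theta)\min r_{ij}$. ∎

**Remark 1.** After rescaling the unknowns $\xi_{ii}$ by $\sqrt2$, the entries of $T$ bound the single-channel $L_2$ gains of [9]. For scalar subsystems they are the exact worst-case gains. With these bounds, the condition of [9] reads $\rho(\hat T)<1$, where $\hat T_{pq}=R_pT_{pq}^2$ and $R_p$ counts the nonzero entries in row $p$. The Cauchy–Schwarz inequality, applied to a Perron vector of $T$, gives $\rho(T)^2\le\rho(\hat T)$.

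The loss due to the weights is unbounded. Take $N\ge3$ scalar subsystems with $d_i=1$, $g_{12}=g_{21}=1$, and all other off-diagonal gains equal to $\varepsilon$. As $\varepsilon\downarrow0$, we have $\rho(T)\to1/2$ and $\rho(\hat T)\to(N-2)/2$. The weights thus reduce the certified coupling strength by a factor tending to $\sqrt{2(N-2)}$.

## 3 The converse small-gain theorem

We compare three margins for the coupling strength:

- $c_{\rm sg}=1/\rho(T)\in(0,\infty]$ is the margin certified by Proposition 1.
- $c_{\rm tv}$ is the supremum of those $c$ for which (1) is exponentially stable, uniformly over all continuous $A(\cdot)$ with values in $\Omega(c)$.
- $c_{\rm lin}$ is the supremum of those $c$ for which $A^{[2]}$ is Hurwitz for every constant $A\in\Omega(c)$.

No criterion for 2-contraction based on the given bounds can certify more than $c_{\rm lin}$, whether it is modular or not.

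**Theorem 1.** *For all data as in Section 2,*
$$
c_{\rm sg}\le c_{\rm tv}\le c_{\rm lin}\le400\,c_{\rm sg}.
$$
*If all subsystems are scalar, 400 can be replaced by 200.*

By [2], if $f$ is $\mathcal C^1$ and the compound of its Jacobian has negative matrix measure on $\mathbb R^n$ in some fixed norm, then every bounded solution of $\dot x=f(x)$ converges to an equilibrium. Theorem 1 and Proposition 1 therefore give the following.

**Corollary 1.** *Suppose that, for some $c>400$, $A^{[2]}$ is Hurwitz for every $A\in\Omega(c)$. Then every $\mathcal C^1$ system $\dot x=f(x)$ on $\mathbb R^n$ with Jacobian in $\Omega(1)$ is 2-contracting, and each of its bounded solutions converges to an equilibrium.*

## 4 Reduction to a loop through two nodes

In this section all subsystems are scalar and are called nodes, and $N\ge3$. We study the consequences of the following hypothesis.

**(H)** Any two eigenvalues $\lambda,\lambda'$ of any $A\in\Omega(1)$, counted with algebraic multiplicity, satisfy $\operatorname{Re}(\lambda+\lambda')<0$.

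Order the nodes so that $d_1\le d_2\le\dots\le d_N$. Rescale time so that $d_3=1$, which does not change $T$. Set $\sigma=d_1+d_2$ and $r=d_1+1$. Then
$$
|d_1|\le d_2\le1,\qquad 0<\sigma\le r\le2 .
$$

Let $\mathcal B=\{3,\dots,N\}$, $D=\operatorname{diag}(d_j)_{j\in\mathcal B}$ and $Q=(g_{ij})_{i,j\in\mathcal B}$. For $k,l\in\{1,2\}$, let $b_l$ be the column $(g_{jl})_{j\in\mathcal B}$ and $c_k$ the row $(g_{kj})_{j\in\mathcal B}$. Define
$$
W(s)=(sI+D-Q)^{-1},\qquad h_{kl}(s)=g_{kl}+c_kW(s)b_l,\qquad L=h_{12}h_{21}.
$$

For $\operatorname{Re}s>\alpha(Q-D)$, the Neumann series expresses $h_{kl}(s)$ as an absolutely convergent sum over the walks $l,j_1,\dots,j_\ell,k$, with $\ell\ge0$ and $j_1,\dots,j_\ell\in\mathcal B$. The weight of such a walk is
$$
\frac{g_{kj_\ell}\cdots g_{j_2j_1}g_{j_1l}}{(s+d_{j_1})\cdots(s+d_{j_\ell})}.
$$
Each weight is the Laplace transform of a nonnegative measure on $[0,\infty)$, and so are sums and products of weights. On the real axis these functions are nonnegative, nonincreasing and convex.

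A superscript $\circ$ restricts a sum to walks avoiding node 3. A bar denotes a quantity computed with $G/2$ in place of $G$.

Our test matrices are obtained from $G-\operatorname{diag}(d_i)$ as follows. We multiply the off-diagonal entries of rows 1 and 2 by $\kappa_1,\kappa_2\in[-1,1]$, and lower the diagonal entries in $\mathcal B$ by $\tau\ge0$. The result belongs to $\Omega(1)$ and has characteristic polynomial
$$
\det\big((s+\tau)I+D-Q\big)\,\big[(s+d_1-\kappa_1h_{11})(s+d_2-\kappa_2h_{22})-\kappa_1\kappa_2L\big], \tag{3}
$$
where $h_{11},h_{22},L$ are evaluated at $s+\tau$. The same applies after reducing or deleting some gains.

**Lemma 1.** *Under (H),*
$$
\alpha(Q-D)<d_1,\qquad h_{22}(d_1)<\sigma,\qquad h_{11}(d_2)<\sigma,\qquad L^\circ(1)<2r .
$$

*Proof.* Let $M_i$ be the Metzler matrix $G-\operatorname{diag}(d_j)$ with row and column $i$ deleted. Disconnecting node $i$ gives a member of $\Omega(1)$ with eigenvalues $-d_i$ and $\alpha(M_i)$. Hence $d_iI-M_i$ is a nonsingular M-matrix. Its principal submatrices and Schur complements are then nonsingular M-matrices, and have positive principal minors [14].

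For $i=1$, the submatrix on $\mathcal B$ gives the first claim and its Schur complement gives the second. The choice $i=2$ gives the third. For $i=3$, the Schur complement on $\{1,2\}$ gives
$$
L^\circ(1)<\big(1+d_1-h^\circ_{11}(1)\big)\big(1+d_2-h^\circ_{22}(1)\big)\le2r. \qquad ∎
$$

The next lemma bounds $\rho(T)$ through the values of the $2\times2$ matrix $(h_{kl})$ at two real points. It does not use (H).

**Lemma 2.** *Let $\alpha(Q-D)<d_1\le z<y$, $y\ge0$ and $0<\delta\le y-z$. Write $f^*=(f(z)-f(y))/(y-z)$. Suppose that*

*(a) $4L(z)<\delta(y-z)$;*

*(b) $h_{11}^*<1/2$ and $h_{22}^*<1/2$;*

*(c) $\max\{h_{11}(y)+\delta h_{11}^*,\ h_{22}(z)\}+2L^*<K\sigma$.*

*Then $\rho(T)\le K+\max\{K,\ (z+\delta+1)/r,\ y+1\}$.*

*Proof.* The assumptions survive a small increase of the gains, and $\rho(T)$ is monotone in $G$. We may therefore assume $b_1,b_2>0$.

Put $P=W(z)W(y)=(W(z)-W(y))/(y-z)\ge0$, so that $h_{kl}^*=c_kPb_l$. Let $w_{12}=2h_{12}(z)$ and $w_{21}=2h_{21}(z)$, and define the positive vectors
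$$
u=(W(y)+\delta P)b_1+w_{21}Pb_2,\qquad v=W(z)b_2+w_{12}Pb_1 .
$$
By (a), $w_{12}w_{21}P\le\delta W(z)$. Consequently,
$$
\begin{aligned}
(yI+D-Q)u&=b_1+\delta W(z)b_1+w_{21}W(z)b_2\ \ge\ b_1+w_{21}v,\\
((z+\delta)I+D-Q)v&=b_2+\delta W(z)b_2+w_{12}(W(y)+\delta P)b_1\ \ge\ b_2+w_{12}u .
\end{aligned}\tag{4}
$$
By (b) and $\delta\le y-z$,
$$
\begin{aligned}
g_{12}+c_1v&=h_{12}(z)+w_{12}h_{11}^*\le w_{12},\\
g_{21}+c_2u&=h_{21}(y)+\delta h_{21}^*+w_{21}h_{22}^*\le w_{21}.
\end{aligned}\tag{5}
$$
We have $L^*=h_{21}(z)h_{12}^*+h_{12}(y)h_{21}^*$, and the same identity holds with the indices exchanged. Thus (c) gives
$$
\begin{aligned}
c_1u&=h_{11}(y)+\delta h_{11}^*+2h_{21}(z)h_{12}^*<K\sigma,\\
c_2v&=h_{22}(z)+2h_{12}(z)h_{21}^*<K\sigma .
\end{aligned}\tag{6}
$$

For distinct $i,j\in\mathcal B$, set
$$
\xi_{12}=1,\qquad \xi_{1j}=v_j,\qquad \xi_{2j}=u_j,\qquad \xi_{ij}=u_iv_j+u_jv_i .
$$
Substituting in (2) and using (4)–(6), we obtain
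$$
\begin{aligned}
r_{12}(T\xi)_{12}&=c_1u+c_2v\le2K\sigma,\\
r_{1j}(T\xi)_{1j}&\le(b_2+Qv)_j+(g_{12}+c_1v)u_j+(c_1u)v_j\le(d_j+z+\delta+K\sigma)\,\xi_{1j},\\
r_{2j}(T\xi)_{2j}&\le(b_1+Qu)_j+(g_{21}+c_2u)v_j+(c_2v)u_j\le(d_j+y+K\sigma)\,\xi_{2j}.
\end{aligned}
$$
For distinct $i,j\in\mathcal B$,
$$
\sum_kg_{ik}\xi_{kj}\le(b_1+Qu)_iv_j+(b_2+Qv)_iu_j\le(d_i+y)u_iv_j+(d_i+z+\delta)v_iu_j .
$$
Adding the same bound with $i$ and $j$ exchanged gives $r_{ij}(T\xi)_{ij}\le(r_{ij}+y+z+\delta)\xi_{ij}$.

Now use $d_j\ge1$, $d_1\le z+\delta\le y$, and $\sigma\le r_{1j}\le r_{2j}$. The four types of ratio $(T\xi)_p/\xi_p$ are at most $2K$, $K+(z+\delta+1)/r$, $K+y+1$ and $y+1$, respectively. Since $\xi>0$, their maximum bounds $\rho(T)$. ∎

Lemma 1 says nothing about cycles through all of the nodes 1, 2, 3. Moreover, condition (c) needs a slope of $L$ of order $\sigma$, and $\sigma$ may be arbitrarily small. The next two lemmas obtain the missing bounds by closing the loop with a negative sign.

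The first one uses three classical devices: a conformal map from gain margin theory [15], a differential inequality in the manner of Borel's growth lemma, and the exchange of tails of intersecting paths [16].

**Lemma 3.** *Assume (H), and let $t=\max(d_1,0)$. Then*
$$
4\bar L(10+t)\le211,\qquad -4\bar L'(10+t)\le30\sigma .
$$

*Proof.* Fix $\mathcal E\subseteq\mathcal B$. Keep only the edges used by walks from 1 to 2 inside $\mathcal E$ and by walks from 2 to 1 inside $\mathcal B\setminus\mathcal E$, including the two direct edges. In this network $h_{11}=h_{22}=0$. Denote its loop function by $L_{\mathcal E}$, and put $\Lambda=-L_{\mathcal E}'$ and $p(s)=(s+d_1)(s+d_2)$.

By (3), for $\kappa\in[0,1]$ and $\tau\ge0$, the zeros of
$$
p(s)+\kappa L_{\mathcal E}(s+\tau) \tag{7}
$$
in $\operatorname{Re}(s+\tau)\ge d_1$ are eigenvalues, with multiplicity, of a member of $\Omega(1)$.

*Step 1: the size of $L_{\mathcal E}$.* Let $\beta=\max(-d_1,0)$. The function $\Phi(s)=L_{\mathcal E}(s+t)/p(s)$ is analytic in $\operatorname{Re}s>\beta$ and nonnegative for real $s>\beta$. It omits $(-\infty,-1]$, since otherwise (7) would have two conjugate zeros with positive real part.

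Hence $Z=\sqrt{1+\Phi}$ has positive real part. The Schwarz–Pick lemma gives $|Z'(5)|\le Z(5)/(5-\beta)$, and therefore $-\Phi'(5)\le2(1+\Phi(5))/(5-\beta)$. Explicitly,
$$
\Lambda(5+t)\le\frac{2p(5)}{5-\beta}+\Big(\frac2{5-\beta}-\frac1{5+d_1}-\frac1{5+d_2}\Big)L_{\mathcal E}(5+t).
$$
If $d_1\ge0$, the right side is at most $72/5+L_{\mathcal E}(5+t)/15$, and $6+t\le7$. If $d_1<0$, it is at most $12+L_{\mathcal E}(5+t)/12$, and $t=0$. In both cases
$$
(6+t)\Lambda(5+t)\le101+\tfrac12L_{\mathcal E}(5+t).
$$

On the other hand, the weight $w$ of a pair of walks visiting node 3 contains the factor $1/(s+1)$, so $w\le-(s+1)w'$. By Lemma 1 the other pairs contribute less than 4 at $s=5+t$. Thus $L_{\mathcal E}(5+t)\le4+(6+t)\Lambda(5+t)$. Combining the two inequalities and using monotonicity,
$$
L_{\mathcal E}(\tau)\le210,\qquad\Lambda(\tau)\le35\qquad(\tau\ge5+t). \tag{8}
$$

*Step 2: the slope of $L_{\mathcal E}$.* Consider $\tau\ge5+t$ with $\Lambda=\Lambda(\tau)\ge2\sigma$. Write $L_{\mathcal E}(s+\tau)=\int e^{-sx}\,m(dx)$ with $m\ge0$. Then $\Lambda=\int x\,m(dx)$ and $|\Lambda'|=\int x^2\,m(dx)>0$. Let
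$$
\nu_0=\min(0,d_1d_2)\ge-1,\qquad \nu_1=\Big(\frac{\pi\Lambda}{2\Lambda'}\Big)^2 .
$$
On $[\nu_0,\nu_1]$ define the real continuous functions
$$
C(\nu)=\int\cos(x\sqrt\nu)\,m(dx),\qquad S(\nu)=\int\frac{\sin(x\sqrt\nu)}{\sqrt\nu}\,m(dx).
$$
For $\nu<0$ the integrands are hyperbolic functions, and the integrals converge because $\tau-2>d_1$.

For $\nu\le0$ we have $S(\nu)\ge\Lambda$. For $0<\nu\le\nu_1$, the inequality $\sin x\ge x-x^2/\pi$, valid for $x\ge0$, gives $S(\nu)\ge\Lambda/2$. Therefore $\kappa(\nu):=\sigma/S(\nu)$ satisfies $0<\kappa(\nu)\le2\sigma/\Lambda\le1$.

The function (7) equals
$$
\big[s^2+d_1d_2+\kappa C(-s^2)\big]+s\big[\sigma-\kappa S(-s^2)\big].
$$
Suppose that $\phi(\nu):=d_1d_2+\kappa(\nu)C(\nu)-\nu$ vanishes somewhere in $[\nu_0,\nu_1]$. Then (7), with $\kappa=\kappa(\nu)$, has the zeros $\pm\sqrt{-\nu}$, or a double zero at the origin if $\nu=0$. This contradicts (H).

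Since $\phi(\nu_0)>0$, it follows that $\phi(\nu_1)>0$. By (8), $C(\nu_1)\le210$ and $d_1d_2\le\sigma^2/4\le\sigma/2\le18\sigma/\Lambda$. Hence $\nu_1<438\sigma/\Lambda$, which we rewrite as
$$
\frac{d}{d\tau}\Lambda^{-1/2}=\frac{|\Lambda'|}{2\Lambda^{3/2}}>\frac{\pi}{4\sqrt{438\,\sigma}}>\frac1{27\sqrt\sigma}.
$$
If $\Lambda(10+t)\ge2\sigma$, this holds on all of $[5+t,10+t]$ and can be integrated there. In either case,
$$
\Lambda(10+t)\le(27/5)^2\sigma<29.2\,\sigma. \tag{9}
$$

*Step 3: averaging over $\mathcal E$.* A pair of walks $1\to2$, $2\to1$ with weight $w$ and $\ell$ visits to $\mathcal B$ in total contributes $2^{-\ell}w$ to $4\bar L$. Choose $\mathcal E$ uniformly at random. If the two walks share no node of $\mathcal B$, the pair occurs in $L_{\mathcal E}$ with probability at least $2^{-\ell}$.

If they share a node, exchange their tails there. This produces walks $1\to1$ and $2\to2$ with the same product of weights and with $\ell_1+\ell_2=\ell$ visits. The original pair is determined by the new pair and the two cutting positions. Each new pair therefore arises at most $\ell_1\ell_2\le2^\ell/4$ times. Thus
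$$
4\bar L\le\mathbb E\,L_{\mathcal E}+\tfrac14h_{11}h_{22}.
$$
The comparison is term by term, so it also holds for the negatives of the derivatives.

By Lemma 1, $h_{11}h_{22}<\sigma^2\le2\sigma\le4$ on $[1,\infty)$. Convexity then gives $-(h_{11}h_{22})'(10+t)\le2\sigma/9$. Together with (8) and (9), this proves the lemma. ∎

When $r$ is small, node 1 grows almost as fast as node 3 decays. The term $(z+\delta+1)/r$ in Lemma 2 then forces us to work close to $d_1$. In this range real eigenvalues suffice.

**Lemma 4.** *Assume (H) and $r<1/6$. There is $x\in[\sigma,2r]$ such that $s=-d_1-x$ satisfies $s>1/2$ and*
$$
\bar h_{11}(-s)<2,\qquad \bar L(-s)<4x,\qquad \bar L(-s)-\bar L(s)+x\,\bar h_{11}(-s)<4\sigma .
$$

*Proof.* For $x\in[\sigma,2r]$ put $s=-d_1-x$ and $q=s-d_1$. Since $-d_1=1-r$, we have $1/2<s<1$ and $4/3<q<2$. For $j\in\mathcal B$ we have $2(s+d_j)\ge1+d_j$. Comparing weights and using Lemma 1,
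$$
\bar h_{11}(s)\le\tfrac12h_{11}(1)<\frac\sigma2,\qquad \bar L^\circ(s)\le\tfrac14L^\circ(1)<\frac r2,\qquad \bar h_{22}(\pm s)<\sigma. \tag{10}
$$

Apply (3) to $G/2$, with $\kappa_1=-1$, $\kappa_2=\kappa\in[0,1]$ and $\tau=0$. The bracket becomes
$$
F(\lambda)=\big(\lambda+d_1+\bar h_{11}(\lambda)\big)\big(\lambda+d_2-\kappa\bar h_{22}(\lambda)\big)+\kappa\bar L(\lambda).
$$
It is continuous on $[d_1,\infty)$ and positive for large $\lambda$. If $F(s)<0\le F(-s)$, it has a zero in $[-s,s)$ and another in $(s,\infty)$, contrary to (H). So $F(s)<0$ implies $F(-s)<0$.

By (10), $F(s)<\kappa\bar L(s)-(x-\sigma/2)q$. Also,
$$
F(-s)=\kappa\bar L(-s)-\big(q-\bar h_{11}(-s)\big)\big(x+\sigma-\kappa\bar h_{22}(-s)\big),
$$
where the last factor lies in $(0,x+\sigma]$. We conclude that
$$
\kappa\bar L(s)\le(x-\sigma/2)q\quad\Longrightarrow\quad\kappa\bar L(-s)+(x+\sigma)\bar h_{11}(-s)<(x+\sigma)q. \tag{11}
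$$

We claim that $\bar L(s)\le(x-\sigma/2)q$ at $x=2r$. If not, choose $\kappa\in(0,1)$ giving equality on the left of (11). Then
$$
\bar L(-s)<\frac{x+\sigma}{x-\sigma/2}\,\bar L(s)\le2\bar L(s).
$$
Replacing $s$ by $-s$ decreases no weight. It multiplies the weights of walks through node 3 by at least $(1+s)/(1-s)>3$. Hence $3\bar L(s)-2\bar L^\circ(s)<2\bar L(s)$, so $\bar L(s)<r$ by (10). This is a contradiction, because $(x-\sigma/2)q>2r$.

Let $x$ be the smallest point of $[\sigma,2r]$ with $\bar L(s)\le(x-\sigma/2)q$. Either equality holds or $x=\sigma$. In both cases $\bar L(s)\ge(x-\sigma)q$. Applying (11) with $\kappa=1$ gives the first two inequalities of the lemma. Subtracting $\bar L(s)\ge(x-\sigma)q$ from the conclusion of (11) gives the third. ∎

## 5 Proof of the main result

Proposition 1 gives $c_{\rm sg}\le c_{\rm tv}$, and $c_{\rm tv}\le c_{\rm lin}$ is clear. Since $T$ is linear in $G$, it remains to prove the following: if $A^{[2]}$ is Hurwitz for every $A\in\Omega(1)$, then $\rho(T)\le200$ for scalar subsystems and $\rho(T)\le400$ in general.

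Consider scalar subsystems first. If $N=2$, then $T=0$. For $N\ge3$ we apply Lemma 2 to $G/2$, whose gain matrix is $T/2$.

*Case $r\ge1/6$.* Take
$$
z=10+t,\qquad y=z+71,\qquad\delta=3,\qquad K=16 .
$$
Condition (a) follows from Lemma 3, since $211<213$. By Lemma 1, $\bar h_{kk}(z)<\sigma\le2$, which gives (b). For (c), note that $\bar h_{11}(y)+\delta\bar h_{11}^*\le\bar h_{11}(z)<\sigma$ and $2\bar L^*\le-2\bar L'(z)\le15\sigma$.

We have $y+1\le83$. Moreover $(z+\delta+1)/r=(14+t)/r\le84$, because $t>0$ implies $r>1$. Hence $\rho(T/2)\le100$.

*Case $r<1/6$.* With $x$ and $s$ from Lemma 4, take
$$
z=-s,\qquad y=z+4,\qquad\delta=4x,\qquad K=13 .
$$
Conditions (a) and (b) follow from Lemmas 4 and 1. The same lemmas and convexity give
$$
\bar h_{11}(y)<\sigma,\qquad \bar h_{22}(z)<\sigma,\qquad \delta\bar h_{11}^*\le x\bar h_{11}(-s)<4\sigma,\qquad \bar L^*\le\frac{\bar L(-s)-\bar L(s)}{2s}<4\sigma,
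$$
which proves (c). Since $z+\delta+1=r+5x\le11r$ and $y<4$, we get $\rho(T/2)\le26$. This completes the scalar case.

For general dimensions, form a scalar network with a node $i$ of rate $d_i$ for each subsystem, and a further node $i'$ of rate $d_i'$ whenever $n_i\ge2$. All sums of two rates are positive. For $i\ne j$ assign the gains
$$
\tilde g_{ij}=g_{ij}/2,\qquad\tilde g_{i'j}=\tilde g_{ij'}=g_{ij}/\sqrt2,
$$
and set the other gains to zero.

The matrix $\begin{pmatrix}1/2&1/\sqrt2\\1/\sqrt2&0\end{pmatrix}$ has norm one. Therefore every admissible matrix of the scalar network becomes a member of $\Omega(1)$ when each subsystem is padded with uncoupled states of rate $d_i'$. The scalar network thus satisfies (H), and its gain matrix obeys $\rho(\tilde T)\le200$.

Restrict $\tilde T$ to the indices $ij$ and $ii'$, and substitute $\tilde\xi_{ij}=\xi_{ij}$ and $\tilde\xi_{ii'}=\xi_{ii}/\sqrt2$. By (2), this principal submatrix is diagonally similar to $T/2$. Hence $\rho(T)\le2\rho(\tilde T)\le400$. ∎

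## 6 Case study: symmetric coupling bounds

When $G=G^T$ the conservatism can be determined exactly. Only the bounds are assumed symmetric; the couplings need not be.

**Theorem 2.** *If $G=G^T$, then $c_{\rm lin}\le2c_{\rm sg}$. If moreover all subsystems are scalar, then $c_{\rm lin}\le\frac32c_{\rm sg}$. Neither constant can be reduced uniformly in the data, even with $c_{\rm tv}$ in place of $c_{\rm lin}$.*

The construction uses three equally spaced directions in the plane, the extremal configuration in Grünbaum's problem on projection constants [17].

*Proof.* Assume $\rho=\rho(T)>0$, and let $\xi\ge0$ be a Perron vector of $T$. Choose independent angles $\theta_i$, uniform on $\{0,2\pi/3,4\pi/3\}$. With $e_1,e_2$ the first coordinate vectors of the appropriate dimension, define a skew-symmetric matrix by
$$
X_{ij}=\xi_{ij}\sin(\theta_j-\theta_i)\,e_1e_1^T\quad(i\ne j),\qquad X_{ii}=\tfrac12\xi_{ii}(e_1e_2^T-e_2e_1^T),
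$$
where $X_{ii}=0$ if $n_i=1$. Then $\mathbb E\|X_{ij}\|_F^2=\xi_{ij}^2/2$ for all $i,j$.

Let $A_{ii}=-\operatorname{diag}(d_i,d_i',\dots,d_i')$. For $k\ne i$, let $A_{ik}$ be $cg_{ik}$ times the planar rotation through $\theta_k-\theta_i$, truncated or padded with zeros to size $n_i\times n_k$. The matrix $A$ is symmetric and belongs to $\Omega(c)$.

For $k\ne i$, the product $\langle X_{ij},A_{ik}X_{kj}\rangle$ equals $cg_{ik}\xi_{ij}\xi_{kj}$ times
$$
\begin{cases}
\sin(\theta_j-\theta_i)\cos(\theta_k-\theta_i)\sin(\theta_j-\theta_k)&\text{if } j\notin\{i,k\},\\[2pt]
\tfrac12\sin^2(\theta_k-\theta_i)&\text{if } j\in\{i,k\}.
\end{cases}
$$
Both expressions have mean $1/4$. Since $2\sum_{i,j,k}g_{ik}\xi_{kj}\xi_{ij}=\rho\sum_{i,j}r_{ij}\xi_{ij}^2$, we find
$$
\mathbb E\langle X,AX+XA^T\rangle=\Big(\frac{c\rho}4-\frac12\Big)\sum_{i,j}r_{ij}\xi_{ij}^2 .
$$
If $c\rho>2$, some realization of the symmetric matrix $A^{[2]}$ has a positive eigenvalue. Thus $c_{\rm lin}\le2/\rho$.

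For scalar subsystems use instead $A_{ik}=cg_{ik}(4\cos(\theta_k-\theta_i)-1)/3$, which equals $\pm cg_{ik}$. The mean $1/4$ becomes $1/3$, so $c_{\rm lin}\le3/(2\rho)$.

For optimality, recall that $\mu(A^{[2]})$ is the maximum of $\operatorname{tr}(AP)$ over orthogonal projections $P$ of rank two.

In the scalar case take $d_i=1$ and $g_{ij}=1/N$ for $i\ne j$, so that $\rho=(N-2)/N$. Every such projection on $\mathbb R^N$ satisfies $\sum_{i,j}|P_{ij}|\le4N/3$; see [17] or [18, Theorem 3.1]. Hence $\mu(A^{[2]})\le-2+4c/3$ on $\Omega(c)$, and $c_{\rm tv}\ge3/2$. Let $N\to\infty$.

In the general case take $n_1=2$, $d_1=\varepsilon-1$ and $d_1'=3-\varepsilon$, with $0<\varepsilon<1$. Add $m$ scalar subsystems of rate 1, coupled only to the first, with $g_{1j}=g_{j1}=m^{-1/2}$. A positive eigenvector of (2) that is invariant under permutations of the scalar subsystems gives $\rho^2=(2-1/m)/\varepsilon$.

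Let $p_1\ge p_2$ be the eigenvalues of the leading $2\times2$ block of $P$, and put $\zeta=1-p_1+p_2$. The adjacent off-diagonal block of $P$ has squared Frobenius norm $p_1(1-p_1)+p_2(1-p_2)\le\zeta$. The two coupling blocks of $A\in\Omega(c)$ have Frobenius norm at most $c$. Therefore
$$
\begin{aligned}
\operatorname{tr}(AP)&\le(1-\varepsilon)(p_1-p_2)-2p_2-(2-p_1-p_2)+2c\sqrt\zeta\\
&=-\varepsilon-(2-\varepsilon)\zeta+2c\sqrt\zeta\ \le\ -\varepsilon+\frac{c^2}{2-\varepsilon}.
\end{aligned}
$$
It follows that $(c_{\rm tv}/c_{\rm sg})^2\ge(2-\varepsilon)(2-1/m)$, which tends to 4 as $\varepsilon\to0$ and $m\to\infty$. ∎

## 7 Conclusion and final remarks

For networks described by Euclidean matrix measure and norm bounds, the condition $\rho(T)<1$ determines the margin of robust 2-contraction up to an absolute constant. A centralized analysis of the compound equation can improve the certified coupling strength by at most this constant. Likewise, time variation and nonlinearity can reduce the margin of the linear time-invariant networks by at most this constant.

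The proof also bears on the quadratic growth in the number of blocks noted in [9]. For scalar nodes, Lemma 2 needs only the inequality $\alpha(Q-D)<d_1$ and four linear systems of size $N-2$. With the parameters of Section 5, this smaller test already achieves the factor 200.

The constants in Theorem 1 have not been optimized. For arbitrary directed bounds, the best constant lies in $[2,400]$, and in $[3/2,200]$ for scalar subsystems. We do not know whether the values of Theorem 2 remain valid without symmetry, or whether Theorem 1 has a counterpart for $k$-contraction with $k\ge3$.

## References

[1] J. S. Muldowney, Compound matrices and ordinary differential equations, *Rocky Mountain J. Math.* 20 (1990).

[2] M. Y. Li and J. S. Muldowney, On R. A. Smith's autonomous convergence theorem, *Rocky Mountain J. Math.* 25 (1995).

[3] C. Wu, I. Kanevskiy and M. Margaliot, $k$-contraction: theory and applications, arXiv:2008.10321.

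[4] I. R. Manchester and J.-J. E. Slotine, Combination properties of weakly contracting systems, arXiv:1408.5174.

[5] R. Ofir, M. Margaliot, Y. Levron and J.-J. Slotine, A sufficient condition for $k$-contraction of the series connection of two systems, arXiv:2105.07678.

[6] R. Ofir, A. Ovseevich and M. Margaliot, Contraction and $k$-contraction in Lurie systems with applications to networked systems, arXiv:2212.13440.

[7] D. Angeli, D. Martini, G. Innocenti and A. Tesi, A small-gain theorem for 2-contraction of nonlinear interconnected systems, arXiv:2305.03211.

[8] R. Ofir, F. Bullo and M. Margaliot, A sufficient condition for 2-contraction of a feedback interconnection, arXiv:2408.12790.

[9] D. Angeli, D. Martini, G. Innocenti and A. Tesi, A small-gain criterion for 2-contraction of large scale interconnected systems, arXiv:2411.09550.

[10] D. D. Šiljak, *Large-Scale Dynamic Systems: Stability and Structure*, North-Holland, 1978.

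[11] D. Angeli, M. Banaji and C. Pantea, Combinatorial approaches to Hopf bifurcations in systems of interacting elements, arXiv:1301.7076.

[12] W. Nie, H. Katsura and M. Oshikawa, Ground-state energies of spinless free fermions and hard-core bosons, arXiv:1302.0013.

[13] T. Ström, On logarithmic norms, *SIAM J. Numer. Anal.* 12 (1975).

[14] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[15] A. Tannenbaum, Feedback stabilization of linear dynamical plants with uncertainty in the gain factor, *Int. J. Control* 32 (1980).

[16] S. Karlin and J. McGregor, Coincidence probabilities, *Pacific J. Math.* 9 (1959).

[17] B. L. Chalmers and G. Lewicki, A proof of the Grünbaum conjecture, *Studia Math.* 200 (2010).

[18] V. Sivashankar, Upper bound on the $k$-th eigenvalue of a graph, arXiv:2603.28738.
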